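# THE COST OF USING ONE LAGRANGE MULTIPLIER IN CONFIDENCE INTERVALS FOR STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

When the Lagrange multipliers of a stochastic program are not unique, the limit law of the sample solution involves the whole multiplier set. We study the sandwich confidence interval computed from one multiplier of the sample program, and find, up to absolute constants, the critical value it needs. We assume smooth data, the Mangasarian–Fromovitz and second-order sufficient conditions, a strictly positive multiplier, and nondegenerate noise on the critical space. Let $r$ and $d$ bound the dimensions of the multiplier set and the critical space. For $r=1$ the normal critical value can fail, but one that does not depend on $d$ suffices. For $2\le r\le d$ and a fixed level, the critical value has exact order $\{r\log(ed/r)\}^{1/2}$. This last lower bound uses nonconvex quadratic constraints.

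*Key words and phrases.* Stochastic programming, nonunique Lagrange multipliers, sandwich estimator, Gaussian quadratic forms, post-selection inference.

## 1. Introduction

Let $z_1,\dots,z_n$ be independent copies of a random element $z$, let $S\subset\mathbb R^k$, and consider the programs

$$(\mathcal P_0)\qquad \text{minimize } \varphi(v)=E\{f(z,v)\}\ \text{ over } v\in S,$$

$$(\mathcal P_n)\qquad \text{minimize } \psi_n(v)=n^{-1}\sum_{j=1}^n f(z_j,v)\ \text{ over } v\in S,$$

with optimal solutions $v_0$ and $\bar v_n$. Shapiro (1989) derived the asymptotics of $\bar v_n$ under a constraint qualification that allows a whole polytope $\Lambda_0$ of Lagrange multipliers. His limit law depends on the maximum over $\Lambda_0$ of the Hessian forms of the Lagrangian. He pointed out that applying it requires an estimate of all of $\Lambda_0$, which may be hard to obtain. His normal limit with a sandwich covariance (Theorem 4.1 there) assumes linearly independent constraint gradients, so that $\Lambda_0$ is a point.

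A solver returns one multiplier. We ask how far the sandwich formula remains usable when that multiplier is inserted and linear independence is dropped. We keep strict complementarity, in the sense that some multiplier is strictly positive, so the critical cone is a linear space. The full conditions are Assumptions A–D below.

Let $t_\alpha(r,d)$ be the smallest critical value that gives the sandwich interval for a linear function of $v_0$ asymptotic coverage at least $1-\alpha$, in every program with $\dim\Lambda_0\le r$ and critical dimension at most $d$. There are three regimes.

* If $r=0$, the normal critical value is correct.
* If $r=1$, then $t_\alpha(1,d)$ is bounded in $d$. The worst-case tail of the squared studentized error lies between the $\chi^2_3$ tail and a constant multiple of the $\chi^2_7$ tail. With two convex constraints, the coverage of a nominal 95% interval can fall to about 72%.
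* If $2\le r\le d$ and $\alpha\le 1/2$, then $t_\alpha(r,d)^2$ has exact order $r\log(ed/r)+\log(1/\alpha)$. With three nonconvex quadratic constraints, the coverage for any fixed critical value can be arbitrarily small.

Later optimality theory for these programs assumes linearly independent or affine constraints [Duchi and Ruan (2021)], or smooth dependence of the solution on tilts [Davis, Drusvyatskiy and Jiang (2024)]. The closest work on studentization concerns variational inequalities over polyhedra. Lu (2014) showed that the derivative at the sample solution gives asymptotically exact confidence regions, and gives exact intervals under further conditions. Lamm, Lu and Budhiraja (2017) constructed corrected intervals. Polyhedra have no curvature, so there the Hessian does not depend on the multiplier. Hsieh, Shi and Shum (2022) and Takatsu and Kuchibhotla (2025) obtain confidence sets by other methods. For the sandwich interval in our setting we know of no earlier bound except the Scheffé bound, of order $d^{1/2}$.

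Bounding a selected $t$-statistic by a Gaussian supremum is the method of Berk et al. (2013). The order $\{s\log(p/s)\}^{1/2}$ is known for selection among $s$-sparse regression models [Bachoc, Blanchard and Neuvial (2018)]. In our problem the selection is made by the multiplier. For $r\ge2$ we show that it can be as harmful as a search over sparse models. For $r=1$ we obtain a dimension-free bound by studying the law of the selected multiplier itself.

Section 2 gives the assumptions and a Gaussian limit problem. Section 3 states the results and proves the upper bounds. The lower bounds come from the examples in Section 4. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

## 2. Regularity conditions and the limit problem

ASSUMPTION A. The point $v_0$ is the unique solution of $(\mathcal P_0)$, and $\bar v_n$ is a measurable optimal solution of $(\mathcal P_n)$ that converges to $v_0$ in probability. On a neighbourhood $\mathcal N$ of $v_0$, $f$ is measurable in $z$ and twice continuously differentiable in $v$. The variables $|f(z,v_0)|$, $\|\nabla f(z,v_0)\|^2$ and $\sup_{\mathcal N}\|\nabla^2f(z,v)\|$ are integrable.

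ASSUMPTION B. Near $v_0$ the set $S$ is given by finitely many twice continuously differentiable constraints $g_i=0$, $i\in I$, and $g_i\le0$, $i\in J$, all active at $v_0$. The gradients $\nabla g_i(v_0)$, $i\in I$, are linearly independent. Some $w$ orthogonal to them has $w'\nabla g_i(v_0)<0$ for all $i\in J$.

Put $l(v,\lambda)=\varphi(v)+\sum_i\lambda_ig_i(v)$, and define $l_n$ in the same way from $\psi_n$. The multiplier set

$$\Lambda_0=\{\lambda:\nabla l(v_0,\lambda)=0,\ \lambda_i\ge0\text{ for }i\in J\}$$

is a nonempty compact polytope.

ASSUMPTION C. Some $\lambda^*\in\Lambda_0$ has $\lambda_i^*>0$ for all $i\in J$.

The critical cone is then the linear space $C=\{w:w'\nabla g_i(v_0)=0,\ i\in I\cup J\}$. Let $d_0=\dim C$, let $\Psi$ be the covariance matrix of $\nabla f(z,v_0)$, and put

$$q(w)=\max_{\lambda\in\Lambda_0}w'\nabla^2l(v_0,\lambda)w .$$

ASSUMPTION D. For all nonzero $w\in C$, $q(w)>0$ and $w'\Psi w>0$.

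Write $\delta_n=\bar v_n-v_0$ and $\zeta_n=\nabla\psi_n(v_0)-\nabla\varphi(v_0)$. We use Lemma 3.3 and Theorem 3.1 of Shapiro (1989), applied to the part of $S$ in a small closed ball about $v_0$. They give $\delta_n=O_p(n^{-1/2})$ and

$$\psi_n(\bar v_n)=\psi_n(v_0)+\min_{w\in C}\{w'\zeta_n+\tfrac12q(w)\}+o_p(n^{-1}).\tag{2.1}$$

By Assumption B, with probability tending to 1 the program $(\mathcal P_n)$ has multipliers at $\bar v_n$. Let $\bar\lambda_n$ be any measurable choice. Its distance from $\Lambda_0$ tends to 0 in probability.

Put $W_n=\nabla^2l_n(\bar v_n,\bar\lambda_n)$, and let $\Psi_n$ be a consistent estimator of $\Psi$. Let $C_n$ be a subspace whose orthogonal projector converges in probability to that of $C$. For example, sum $\nabla g_i(\bar v_n)\nabla g_i(\bar v_n)'$ over the constraints with $|g_i(\bar v_n)|\le n^{-1/4}$, and take the span of the eigenvectors with eigenvalues below $n^{-1/4}$.

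If the columns of $B_n$ form a basis of $C_n$, the sandwich covariance is

$$\Gamma_n=B_n(B_n'W_nB_n)^{-1}B_n'\Psi_nB_n(B_n'W_nB_n)^{-1}B_n'.$$

It does not depend on the basis. Under linear independence it estimates the upper left block of Shapiro's formula (4.5). For a fixed vector $a\notin C^\perp$ put

$$T_n=n^{1/2}a'(\bar v_n-v_0)\big/(a'\Gamma_na)^{1/2}.$$

If $B_n'W_nB_n$ is singular, we take the interval to be the whole line and set $T_n=0$.

DEFINITION. The number $t_\alpha(r,d)$ is the infimum of those $t$ for which $\limsup_nP(|T_n|>t)\le\alpha$ whenever Assumptions A–D hold, $\dim\Lambda_0\le r$ and $d_0\le d$, for all the choices allowed above.

Choose a basis matrix $B$ of $C$ with $B'\Psi B=I$, and put

$$H_\lambda=B'\nabla^2l(v_0,\lambda)B,\qquad \bar q(x)=\max_{\lambda\in\Lambda_0}x'H_\lambda x,\qquad b=B'a\ne0 .$$

Call $(x,\lambda)\in\mathbb R^{d_0}\times\Lambda_0$ a *solution pair* for $y$ if $x$ minimizes $\frac12\bar q(x)-y'x$ and $H_\lambda x=y$. With $H^+$ the Moore–Penrose inverse, let $u(\lambda)=H_\lambda^+b/\|H_\lambda^+b\|$ if $b$ is in the range of $H_\lambda$, and $u(\lambda)=0$ otherwise.

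LEMMA 2.1. *Suppose that Assumptions A–D hold. Every subsequence has a further subsequence with the following property. On some probability space there are copies of $T_n$, a vector $y\sim N(0,I)$ and a solution pair $(x,\lambda)$ for $y$ such that, almost surely,*

$$\limsup|T_n|\le|u(\lambda)'y|,$$

*and $T_n\to u(\lambda)'y$ whenever $H_\lambda$ is nonsingular.*

PROOF. For $\mu\in\Lambda_0$, feasibility and Taylor's formula give

$$\psi_n(\bar v_n)\ge l_n(\bar v_n,\mu)=\psi_n(v_0)+\zeta_n'\delta_n+\tfrac12\delta_n'\nabla^2l(v_0,\mu)\delta_n+o_p(n^{-1}).\tag{2.2}$$

Take $\mu=\lambda^*$ and compare with (2.1). This gives $-\sum_{J}\lambda_i^*g_i(\bar v_n)=O_p(n^{-1})$. Every term is nonnegative, so each $g_i(\bar v_n)$ is $O_p(n^{-1})$. Hence the distance from $\delta_n$ to $C$ is $O_p(n^{-1})$.

Next expand $\nabla l_n(\bar v_n,\bar\lambda_n)=0$ about $v_0$ and multiply by $B'$, which annihilates $\nabla\varphi(v_0)$ and all $\nabla g_i(v_0)$. With $y_n=-n^{1/2}B'\zeta_n$ we get

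$$n^{1/2}B'W_n\delta_n=y_n+o_p(1).\tag{2.3}$$

Take $B_n$ to be the projection of $B$ on $C_n$. The sequence $(y_n,n^{1/2}\delta_n,\bar\lambda_n,W_n,\Psi_n,B_n)$ is tight. By Skorokhod's representation we may assume that, along a subsequence, it converges almost surely to

$$(y,\ Bx,\ \lambda,\ \nabla^2l(v_0,\lambda),\ \Psi,\ B).$$

Then (2.1), together with (2.2) at the vertices of $\Lambda_0$, shows that $x$ is a minimizer. Equation (2.3) shows that $H_\lambda x=y$.

When $x_n=(B_n'W_nB_n)^{-1}B_n'a$ exists,

$$T_n=\frac{b'x+o(1)}{\|x_n\|\{1+o(1)\}}.$$

Every finite limit point $\xi$ of $x_n$ solves $H_\lambda\xi=b$. If this equation has no solution, then $T_n\to0$. Otherwise $\liminf\|x_n\|\ge\|H_\lambda^+b\|$ and $b'x=(H_\lambda^+b)'y$. If $H_\lambda$ is nonsingular, then $x_n\to H_\lambda^{-1}b$. $\square$

By (2.3), the vector $n^{1/2}B_n'W_n\delta_n$ is asymptotically standard normal, whatever $\Lambda_0$ is. So one multiplier is enough for an exact joint confidence region, as in Lu (2014). Intervals are harder because the direction $u(\lambda)$ depends on $y$.

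## 3. Asymptotic results

Let $z_\alpha$ be the two-sided normal critical value. If $\Lambda_0$ is a point, then $u$ is constant and $H_\lambda$ is positive definite, so $t_\alpha(0,d)=z_\alpha$.

THEOREM 3.1. *Suppose that Assumptions A–D hold and $\dim\Lambda_0\le1$. Then*

$$\limsup_nP(|T_n|>t)\le Kt^5e^{-t^2/2}\qquad\text{for all }t\ge1.\tag{3.1}$$

*Conversely, let $t>0$ and $\eta>0$. There is such a program, with a linear objective, Gaussian data and two convex quadratic constraints, for which*

$$\liminf_nP(|T_n|>t)\ge P(\chi_3^2>t^2)-\eta.\tag{3.2}$$

*Consequently $\sup_dt_\alpha(1,d)$ is finite, and $\sup_dt_\alpha(1,d)^2-z_\alpha^2$ has exact order $\log\log(1/\alpha)$ as $\alpha\to0$.*

THEOREM 3.2. *For $2\le r\le d$ and $0<\alpha\le1/2$,*

$$c\Big\{r\log\frac{ed}r+\log\frac1\alpha\Big\}\le t_\alpha(r,d)^2\le K\Big\{r\log\frac{ed}r+\log\frac1\alpha\Big\}.\tag{3.3}$$

*For fixed $r\ge2$ and $\alpha\le1/2$,*

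$$2\lfloor r/2\rfloor\le\liminf_{d\to\infty}\frac{t_\alpha(r,d)^2}{\log d}\le\limsup_{d\to\infty}\frac{t_\alpha(r,d)^2}{\log d}\le2r.\tag{3.4}$$

*The lower bounds already hold for programs with a linear objective, Gaussian data and at most $3\lfloor r/2\rfloor$ quadratic constraints, not necessarily convex.*

The last sentence of Theorem 3.1 follows by inverting (3.1) and (3.2). The rest of this section proves the upper bounds. By Lemma 2.1 and Fatou's lemma, it is enough to bound $P(|u(\lambda)'y|\ge t)$ for a solution pair.

Suppose first that $\dim\Lambda_0\le1$, and write $H_s=H_0+sD$, $0\le s\le1$. If $D=0$, then $u(\lambda)'y$ is standard normal. So assume $D\ne0$.

LEMMA 3.1. *The set $O=\{s\in[0,1]:H_s\text{ is positive definite}\}$ is a nonempty relatively open interval. For almost every $y$, the function $G(s)=y'H_s^{-1}y$ is strictly convex on $O$ and attains its minimum at a point $\tau$. The only solution pair is then $(H_\tau^{-1}y,\tau)$.*

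PROOF. Yuan (1990) proved that if the maximum of two quadratic forms is nonnegative, then some convex combination of them is positive semidefinite. Applying this to $H_0-\eta I$ and $H_1-\eta I$ with small $\eta>0$ shows that $O$ is nonempty.

We have $G'(s)=y'A_sy$ and $G''(s)=y'\dot A_sy$, where

$$A_s=-H_s^{-1}DH_s^{-1},\qquad \dot A_s=2H_s^{-1}DH_s^{-1}DH_s^{-1}.\tag{3.5}$$

The matrix $\dot A_s$ is positive semidefinite. Both matrices have kernel $H_0(\ker D)$, a fixed proper subspace. For $y$ outside it, $G''>0$. At an endpoint of $O$ that is not in $O$, the matrix $H_s$ is singular, and $G\to\infty$ for almost every $y$. So $\tau$ exists.

Put $x^*=H_\tau^{-1}y$. Since $G'(\tau)=-x^{*\prime}Dx^*$, optimality of $\tau$ gives $\bar q(x^*)=x^{*\prime}H_\tau x^*$. Now $\frac12\bar q(x)-y'x\ge\frac12x'H_\tau x-y'x$, with equality at the unique minimizer $x^*$ of the right side. Hence $x^*$ is the unique minimizer of the left side. Finally, $H_sx^*=y$ implies $(s-\tau)Dx^*=0$, and $Dx^*\ne0$. $\square$

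We shall show that the density of $\tau$ grows only polynomially when the mean of $y$ is shifted. The first step is a regularity property of an arbitrary Gaussian quadratic form. The rotation device in its proof is familiar from work on polynomial threshold functions [Kane (2011)].

LEMMA 3.2. *Let $A\neq0$ be symmetric, $y\sim N(0,I)$, $X=y'Ay$ and $\kappa=\min\{P(X>0),P(X<0)\}$. For $0<h_1\le h_2$ and either sign,*

$$\frac{P(0<\pm X<h_1)}{h_1}\ge\frac{\kappa}{4\pi}\,\frac{P(|X|\le h_2)}{h_2}.$$

PROOF. Let $y^*$ be an independent copy of $y$, and put $X^*=y^{*\prime}Ay^*$. Then

$$P(|X|\le h_2,\ XX^*<0)\ge\kappa P(|X|\le h_2).$$

Rotating the pair $(y,y^*)$ by a uniform angle preserves its law. Given the original pair, the rotated values of $(X,X^*)$ are distributed as

$$x(\beta)=m+\varrho\cos\beta,\qquad x^*(\beta)=m-\varrho\cos\beta,$$

with $\beta$ uniform on $[0,\pi]$, for some $m$ and some $\varrho\ge0$. Writing $|\cdot|$ for Lebesgue measure in $\beta$, it suffices to show that

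$$h_1^{-1}|\{0<\pm x<h_1\}|\ge(4\pi h_2)^{-1}|\{|x|\le h_2,\ xx^*<0\}|.\tag{3.6}$$

The right side vanishes unless $|m|<\varrho$. By symmetry assume $m=-\varrho\cos\beta_0$ with $0<\beta_0\le\pi/2$. Put $\ell(h)=\min\{\beta_0,h/(\varrho\beta_0)\}$.

If $x<0<x^*$, then $x^*\le|x|$. So the set on the right of (3.6) has measure at most $2|\{0<x\le h_2\}|$. We have $x>0$ only for $\beta<\beta_0$, and there $x\ge\varrho\beta_0(\beta_0-\beta)/\pi$. That measure is therefore at most $2\pi\ell(h_2)$.

For $|\beta-\beta_0|\le\beta_0$ we have $|x|\le\frac32\varrho\beta_0|\beta-\beta_0|$. So each set on the left has measure at least $\ell(h_1)/2$. Since $\ell(h)/h$ is nonincreasing, (3.6) follows. $\square$

Write $P_\theta$ and $E_\theta$ for probability and expectation when $y\sim N(\theta,I)$.

LEMMA 3.3. *Let $A$, $X$ and $\kappa$ be as in Lemma 3.2, with $\kappa$ computed under $P_0$. Let $R$ be positive semidefinite with $\ker A\subset\ker R$. The measure $E_\theta\{y'Ry;\ X\in dx\}$ has a continuous density. This density is bounded by $(1+\|\theta\|^2)\operatorname{tr}R/(2\gamma)$, where $\gamma$ is the least modulus of a nonzero eigenvalue of $A$. Its value $\rho(\theta)$ at zero satisfies*

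$$\kappa\,\rho(\theta)\le K(1+\|\theta\|)^3\rho(0).$$

PROOF. Diagonalize $A$ and discard its kernel. Let $\gamma_j\ne0$ be the eigenvalues, and put $\phi_j=(1-2i\omega\gamma_j)^{-1}$. Gaussian integration gives

$$E_\theta\{y'Ry\,e^{i\omega X}\}=\prod_j\phi_j^{1/2}e^{\theta_j^2(\phi_j-1)/2}\Big\{\sum_jR_{jj}\phi_j+\sum_{j,m}R_{jm}\theta_j\theta_m\phi_j\phi_m\Big\}.$$

Here $\phi_j$ is the characteristic function of $\gamma_je$, where $e\sim\chi_2^2$ is exponential. The product is the characteristic function of $X_0+V$. The variable $X_0$ has the law of $X$ under $P_0$. The variable $V$ is an independent sum of $N$ terms of the form $\gamma_me$, with $N$ Poisson of mean $\|\theta\|^2/2$.

Let $p(Z)$ denote the density of $Z$ at zero. With independent $e,e^*\sim\chi^2_2$,

$$\rho(\theta)=\sum_jR_{jj}\,p(X_0+V+\gamma_je)+\sum_{j,m}R_{jm}\theta_j\theta_m\,p(X_0+V+\gamma_je+\gamma_me^*),\tag{3.7}$$

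and the same formula holds at every other point. Each density in it is the convolution of an atomless law with an exponential density. It is therefore continuous and at most $1/(2\gamma)$. Also

$$|R_{jm}\theta_j\theta_m|\le\tfrac12(R_{jj}\theta_m^2+R_{mm}\theta_j^2).\tag{3.8}$$

This proves the assertions about continuity and boundedness.

Put $M_j=\sup_{h\ge|\gamma_j|}P(|X_0|\le h)/h$. Let $Z$ be a sum of $\nu$ independent scaled exponential variables, one of which is $\gamma_je$. Its standard deviation $\sigma$ is at least $2|\gamma_j|$, and its mean $\mu$ satisfies $|\mu|\le\nu^{1/2}\sigma$. Its density is log-concave, and so is at most $K\sigma^{-1}e^{-c|x-\mu|/\sigma}$ at $x$ [see Lovász and Vempala (2007), Section 5]. Hence

$$p(X_0+Z)\le\frac K\sigma\sum_{i\ge0}e^{-ci}P\{|X_0|\le|\mu|+(i+1)\sigma\}\le K\nu^{1/2}M_j.$$

Apply this in (3.7), conditionally on $N$ and on the scales of the terms of $V$. Using (3.8) and $E(N+2)^{1/2}\le K(1+\|\theta\|)$, we obtain

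$$\rho(\theta)\le K(1+\|\theta\|)^3\sum_jR_{jj}M_j .$$

On the other hand $\rho(0)=\sum_jR_{jj}\,p(X_0+\gamma_je)$, and by Lemma 3.2,

$$p(X_0+\gamma_je)\ge\frac{e^{-1/2}}{2|\gamma_j|}P\{0<-\operatorname{sign}(\gamma_j)X_0<|\gamma_j|\}\ge c\kappa M_j.\qquad\square$$

PROOF OF (3.1). Let $O^\circ$ be the interior of $O$ in $\mathbb R$. For $s\in O^\circ$, Lemma 3.1 gives $P_\theta(\tau\le s)=P_\theta(y'A_sy\ge0)$. Let $\rho_s(\theta)$ be the quantity of Lemma 3.3 for $A=A_s$ and $R=\dot A_s$.

Replace the indicator of $[0,\infty)$ by a smooth approximation, differentiate in $s$, integrate back and pass to the limit. This shows that $\tau$ has density $\rho_s(\theta)$ on $O^\circ$ under $P_\theta$. The limit is justified by the continuity and the bound in Lemma 3.3. That bound is locally uniform in $s$ because $A_s$ has constant rank.

Put $F(s)=P_0(\tau\le s)$ and $\kappa_s=\min\{F(s),1-F(s)\}$, and let

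$$\mathcal B=\{s\in O^\circ:\kappa_s\ge e^{-t^2/2}\}.$$

Let $\tilde u(s)$ be a step function with values in the unit sphere. A change of measure on each step, followed by Lemma 3.3, gives

$$E_0\{e^{t\tilde u(\tau)'y-t^2/2};\ \tau\in\mathcal B\}=\int_{\mathcal B}\rho_s(t\tilde u(s))\,ds\le Kt^3\int_{\mathcal B}\frac{dF(s)}{\kappa_s}\le Kt^5.$$

By Fatou's lemma the same bound holds for the continuous functions $\pm u(s)$. Markov's inequality now gives

$$P_0(|u(\tau)'y|\ge t,\ \tau\in\mathcal B)\le Kt^5e^{-t^2/2}.$$

Moreover $P_0(\tau\in O^\circ\setminus\mathcal B)\le2e^{-t^2/2}$. In the remaining case $\tau$ is 0 or 1, and each of these two fixed directions contributes at most $2e^{-t^2/2}$. $\square$

For general $r$ we bound the size of the set $\mathcal U$ of all nonzero vectors $u(\lambda)$.

LEMMA 3.4. *Let $\dim\Lambda_0\le r$, $d_0\le d$, $1\le r\le d$ and $0<\varepsilon\le1$. A subset of $\mathcal U$ whose pairwise distances exceed $\varepsilon$ has at most*

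$$N_\varepsilon=(ed/r)^r(3/\varepsilon)^{2r+2}$$

*elements.*

PROOF. If $b$ is in the range of the symmetric matrix $H$, then $(H+\eta I)^{-1}b\to H^+b$ as $\eta\to0$. For a given finite subset, we may therefore add a small multiple of $I$ to every $H_\lambda$ and assume that the matrices involved are nonsingular.

Let $L$ be the complex linear span of all the $H_\lambda$, so $\dim L\le r+1$. Let $\mathcal V\subset\mathbb{CP}^{d_0-1}$ be the closure of the image of the rational map $[H]\mapsto[H^{-1}b]$ on $\mathbb P(L)$. It is an irreducible variety of some dimension $m\le r$ and degree $\Delta$.

Choose an $m$-dimensional projective subspace $L_1\subset\mathbb P(L)$ on which the map has rank $m$ at some point. The restriction to $L_1$ is dominant onto $\mathcal V$ and generically finite. A generic projective subspace $L_2$ of dimension $d_0-1-m$ meets $\mathcal V$ in $\Delta$ points, each with a finite nonempty set of nonsingular preimages in $L_1$. Each of these points gives an isolated solution in $L_1\times L_2$ of the $d_0-1$ bilinear equations expressing $Hx\in\mathbb Cb$. The multihomogeneous Bézout bound for isolated solutions [Morgan and Sommese (1987)] yields

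$$\Delta\le\binom{d_0-1}{m}\le(ed/r)^r.$$

The cone over $\mathcal V$ in $\mathbb C^{d_0}$ has complex dimension $m+1$ and contains our vectors. Let $\omega$ be the volume of the unit ball in $\mathbb C^{m+1}$. In the ball of radius $h$ about the origin, the cone has volume $\Delta\omega h^{2m+2}$. In the ball of radius $h$ about any of its points, it has volume at least $\omega h^{2m+2}$, by Lelong's inequality [for both facts see Chirka (1989), Chapter 3]. The balls of radius $\varepsilon/2$ about our unit vectors are disjoint and lie in the ball of radius $3/2$ about the origin. Comparing volumes completes the proof. $\square$

PROOF OF THE UPPER BOUNDS IN THEOREM 3.2. Put $Z=\sup_{u\in\mathcal U}|u'y|$. Dudley's chaining bound, started at scale $\varepsilon$, gives

$$EZ\le(2\log2N_\varepsilon)^{1/2}+K\int_0^\varepsilon(\log2N_h)^{1/2}\,dh.$$

Gaussian concentration gives $P(Z\ge EZ+h)\le e^{-h^2/2}$ [Boucheron, Lugosi and Massart (2013), Chapters 5 and 13]. The choice $\varepsilon=1$ proves the upper bound in (3.3). For fixed $r$ and $\varepsilon$, as $d\to\infty$,

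$$EZ\le\{1+K\varepsilon+o(1)\}(2r\log d)^{1/2}.$$

Letting $\varepsilon\to0$ proves the upper bound in (3.4). $\square$

## 4. Examples and discussion

All our examples have the following form. There are $m$ blocks $x^{(j)}$ of variables and $m$ scalar variables $p_j$. The program is

$$\text{minimize }E\sum_{j=1}^m\{p_j-z^{(j)\prime}x^{(j)}\}\quad\text{subject to}\quad\tfrac12x^{(j)\prime}H^{(i)}x^{(j)}\le p_j\ \text{ for all }i,j.\tag{4.1}$$

Here $z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $\max_ix'H^{(i)}x>0$ for $x\ne0$.

Assumptions A–D then hold with $v_0=0$ and $C=\{p=0\}$. The set $\Lambda_0$ is a product of $m$ simplices. The matrix $H_\lambda$ is block diagonal, and its blocks are the corresponding convex combinations of the $H^{(i)}$. We keep the original coordinates, so that $y\sim N(0,\Sigma)$ and $u(\lambda)'y$ becomes

$$T=a'H_\lambda^{-1}y\big/(a'H_\lambda^{-1}\Sigma H_\lambda^{-1}a)^{1/2}.$$

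Suppose that, as the parameters of an example tend to their limits, $H_\lambda$ is eventually nonsingular and $T\to U$, almost surely and uniformly over solution pairs. Then Lemma 2.1 and Fatou's lemma give programs for which $\liminf_nP(|T_n|>t)\ge P(|U|>t)-\eta$. Below, all variables named $\xi$ are independent and standard normal.

EXAMPLE 4.1 [Proof of (3.2)]. Take one block $x=(x_0,x_1,\dots,x_N)$, with $x_0\in\mathbb R^2$ and the other entries scalar. Put $\mu_j=\varepsilon^j$ and

$$x'H_sx=(2-s)\|x_0\|^2+\sum_{j=1}^N(\mu_j+s)x_j^2 .$$

The two constraints correspond to $s=0$ and $s=1$, and both are convex. Let $y_0=2L^{1/2}\xi_0$ with $\xi_0\in\mathbb R^2$, let $y_j=\mu_j\xi_j$, and let $a'x=\sum_{j\ge1}\mu_j^{-1/2}x_j$.

By Lemma 3.1 the multiplier $\tau$ minimizes a convex function with derivative

$$G'(s)=\frac{4L\|\xi_0\|^2}{(2-s)^2}-\sum_{j=1}^N\frac{\mu_j^2\xi_j^2}{(\mu_j+s)^2}.$$

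Extend $\xi_1,\xi_2,\dots$ to an infinite sequence. Let $\nu$ be the first index with $\xi_1^2+\dots+\xi_\nu^2>L\|\xi_0\|^2$. On the event $\nu\le N$, for each $h>0$ and as $\varepsilon\to0$,

$$G'(h\mu_\nu)\to L\|\xi_0\|^2-\sum_{j<\nu}\xi_j^2-\frac{\xi_\nu^2}{(1+h)^2}.$$

Almost surely the limit is negative for small $h$ and positive for large $h$. So $\tau/\mu_\nu$ tends to a finite positive number.

Now $T=\sum_jc_j\xi_j/(\sum_jc_j^2)^{1/2}$, where $c_j=\mu_j^{1/2}/(\mu_j+\tau)$. For $j\ne\nu$ we have $c_j/c_\nu\to0$. Hence $T\to\xi_\nu$ on the event $\nu\le N$, whose probability tends to 1 as $N\to\infty$.

The threshold $L\|\xi_0\|^2$ is exponential with mean $2L$. By lack of memory, $\xi_\nu$ has density proportional to $(1-e^{-x^2/2L})e^{-x^2/2}$. As $L\to\infty$, the normalized density tends to $(2\pi)^{-1/2}x^2e^{-x^2/2}$, so $\xi_\nu^2$ tends in law to $\chi_3^2$. This proves (3.2).

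The effect is the inspection paradox of renewal theory. The multiplier selects the coordinate at which a running sum crosses a level, and that coordinate is size biased. Numerically, $P(\chi^2_3\le1.96^2)\approx0.72$.

EXAMPLE 4.2 (Proof of the lower bounds in Theorem 3.2). We arrange for three constraints to search for the largest of $N\ge2$ coordinates.

*The constraints.* A block is $x=(x_1,\dots,x_N,\omega)$, with $x_i\in\mathbb R^2$ and $\omega\in\mathbb C=\mathbb R^2$. Let $e_1,\dots,e_N$ be the $N$th roots of unity. For $M>0$ and $\lambda\in\mathbb C$ define

$$h_i(\lambda)=1+M\{1-\operatorname{Re}(\bar\lambda e_i)\},$$

$$x'H_\lambda x=\sum_ih_i(\lambda)\|x_i\|^2-M\{|\omega|^2-\operatorname{Re}(\bar\lambda\omega^2)\}.$$

This is affine in $\lambda$. The three constraints correspond to the vertices of a triangle containing the disk $|\lambda|\le2$. We identify the multipliers of the block with the points of this triangle.

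Put $\sigma=\sum_i\|x_i\|^2$ and $\beta=\sum_ie_i\|x_i\|^2$. Then

$$x'H_\lambda x=\sigma+M[\sigma-|\omega|^2+\operatorname{Re}\{\bar\lambda(\omega^2-\beta)\}].$$

Maximize over the triangle and use $|\omega|^2\le|\beta|+|\omega^2-\beta|$. This gives

$$\bar q(x)\ge\sigma+M(\sigma-|\beta|)+M|\omega^2-\beta|=\min_{|\nu|=1}\sum_ih_i(\nu)\|x_i\|^2+M|\omega^2-\beta|,\tag{4.2}$$

with equality when $\omega^2=\beta$. In particular $\bar q(x)>0$ for $x\ne0$.

*The noise.* Take $m$ blocks, so that $\dim\Lambda_0=2m$ and $d_0=2m(N+1)$. In block $j$, let the component of $y$ paired with $x_i$ be

$$y_{ji}=(L\xi_0+\xi_{ji}+\varepsilon\xi^*_{ji},\ \xi_{ji}).$$

Let the component paired with $\omega$ be $\varepsilon\eta_j$, where the $\eta_j$ are further independent standard normal vectors in $\mathbb C$. For $\varepsilon>0$ the covariance is nonsingular. Let $a'x$ be the sum of the second coordinates of all the $x_i$ in all blocks. Whenever $H_\lambda$ is nonsingular,

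$$T=\sum_{j,i}\frac{\xi_{ji}}{h_i(\lambda_j)}\Big/\Big\{\sum_{j,i}\frac1{h_i(\lambda_j)^2}\Big\}^{1/2}.\tag{4.3}$$

*Solution pairs for $\varepsilon=0$.* Fix a block and drop its index. Let $i^*$ be the almost surely unique index that maximizes $\|y_i\|$. By (4.2), a minimizer has $\omega^2=\beta$ and $x_i=y_i/h_i(\nu)$. Here $\nu$ maximizes $\sum_i\|y_i\|^2/h_i(\nu)$ on the unit circle, and $\beta=|\beta|\nu$.

The maximum is at least $\|y_{i^*}\|^2$. All $h_i(\nu)$ are at least 1, and all but one of them are at least $1+M\{1-\cos(\pi/N)\}$. Therefore, as $M\to\infty$,

$$h_{i^*}(\nu)\to1,\qquad\nu\to e_{i^*},\qquad h_i(\nu)\to\infty\quad(i\ne i^*).\tag{4.4}$$

For large $M$ it follows that $\beta\ne0$, and hence $\omega\ne0$. The $\omega$-component of $H_\lambda x=y$ reads $\omega=\lambda\bar\omega$. So $\lambda=\omega^2/|\omega|^2=\nu$.

*Small $\varepsilon>0$.* As $\varepsilon\to0$, the solution pairs stay bounded and accumulate only at solution pairs for $\varepsilon=0$. For large $M$ and small $\varepsilon$, all $h_i(\lambda)$ are thus positive.

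The remaining part of $H_\lambda$ is the map $\omega\mapsto-M(\omega-\lambda\bar\omega)$, which is singular only if $|\lambda|=1$. In that case the equation $-M(\omega-\lambda\bar\omega)=\varepsilon\eta$ forces $\lambda=-\eta/\bar\eta$. Almost surely this number differs from $e_{i^*}$. By (4.4), $H_\lambda$ is nonsingular for large $M$ and then small $\varepsilon$.

*The limit.* Let $\varepsilon\to0$ and then $M\to\infty$. By (4.3) and (4.4), $T\to m^{-1/2}\sum_j\xi_{j,i^*(j)}$. At $\varepsilon=0$,

$$\|y_{ji}\|^2=L^2\xi_0^2+2L\xi_0\xi_{ji}+2\xi_{ji}^2 .$$

So for large $L$ the index $i^*(j)$ maximizes $\xi_0\xi_{ji}$. The common variable $\xi_0$ thus aligns the signs in all blocks. As $L\to\infty$, the limit of $|T|$ has the law of $|U|$, where

$$U=m^{-1/2}\sum_{j=1}^m\max_{i\le N}\xi_{ji}.$$

The variable $U$ is a 1-Lipschitz function of a standard normal vector, so its variance is at most 1. By Cantelli's inequality, $P(U>t)>1/2$ for $t<EU-1$. Hence, for $\alpha\le1/2$,

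$$t_\alpha\big(2m,\,2m(N+1)\big)\ge m^{1/2}E\max_{i\le N}\xi_i-1.\tag{4.5}$$

The expected maximum is at least $c(\log N)^{1/2}$, and it is asymptotic to $(2\log N)^{1/2}$.

For $d\ge6$ take

$$m=\min\{\lfloor r/2\rfloor,\lfloor d/6\rfloor\},\qquad N=\lfloor d/(2m)\rfloor-1.$$

Then $m\ge r/12$ and $N\ge\max\{2,d/r-2\}$, so $m\log N\ge cr\log(ed/r)$. Also $t_\alpha(r,d)\ge z_\alpha\ge c\{\log(1/\alpha)\}^{1/2}$, and this alone covers $d<6$. Combined with (4.5), these estimates prove the lower bounds in (3.3) and (3.4).

With $m=1$ and $N\to\infty$ we have $U\to\infty$ in probability. So with three constraints the coverage for any fixed critical value can be made arbitrarily small.

EXAMPLE 4.3 (The other plug-in rule). Instead of estimating $C$, one could evaluate Shapiro's formula (4.5) with the gradients of the constraints active at $\bar v_n$. These gradients may be independent even when their limits are not. This rule can be much worse.

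Take one block with

$$H_s=\operatorname{diag}\{(1+s)I_{d-1},\ 1+\varepsilon^2-s\},\qquad 0\le s\le1,$$

and let $y=(\xi,\varepsilon\xi_0)$ with $\xi\in\mathbb R^{d-1}$, and $a'x=x_d$. With probability tending to 1 as $\varepsilon\to0$, we have $G'(0)<0<G'(1)$. Both constraints are then active, with positive multipliers and independent gradients, and $|x_d|=\|(x_1,\dots,x_{d-1})\|$. Solving $H_\tau x=y$ gives

$$x_d=\operatorname{sign}(\xi_0)\,(\|\xi\|+\varepsilon|\xi_0|)/(2+\varepsilon^2).$$

By the implicit function theorem, the plug-in formula is the delta-method variance of this map, which is $(1+\varepsilon^2)/(2+\varepsilon^2)^2$. The squared studentized error therefore tends to $\|\xi\|^2\sim\chi^2_{d-1}$. With two convex constraints this rule needs a critical value of order $d^{1/2}$, whereas by Theorem 3.1 a bounded one suffices for $T_n$.

Finally, we note the limits of these results. They are pointwise in the program, and they concern the sandwich interval, not every possible confidence procedure. Weakly active constraints are excluded by Assumption C. For $r=1$ we have not found the exact power of $t$ in the worst-case tail, which (3.1) and (3.2) place between 1 and 5.

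Example 4.2 satisfies the second-order condition of Theorem 3.1 in Shapiro (1989), but not the uniqueness hypothesis of his Theorem 3.2. Our upper bounds hold with or without convexity. Whether the dependence on $d$ can be removed for convex programs with a fixed $r\ge2$ remains open.
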